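# Unique Characterisability of Temporal Ontology-Mediated Queries by Infinite Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which temporal ontology-mediated queries are uniquely characterised by finitely many examples when the examples themselves may be infinite. Our queries are connected monodic conjunctive queries over a finite signature. They may contain cycles, branch in time, and nest future-time operators and quantifiers. If the operators are 'later' and 'now or later', automatic (hence finitely presented) examples suffice wrt every ontology in a language containing the LTL-extension of ALCHI, with expanding domains and without rigid or functional roles. Wrt the atemporal Horn ontologies of this language, they also suffice for satisfiable queries that use 'next' and 'until' with an atemporal left argument. The examples are computable, which gives (inefficient) learning algorithms using only membership queries on such examples. Neither list of operators can be extended within those considered, even if arbitrary infinite examples are admitted. Nor can monodicity be dropped: some conjunctive query with order comparisons has no characterisation, even by infinite examples.

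## 1. Introduction

A unique characterisation of a query is a finite set of labelled examples that it fits and no inequivalent query does. Such sets explain queries to users, and they must exist if queries are to be learned from membership queries [1]. With finite examples, they are scarce. A conjunctive query (CQ) has one only if it is essentially acyclic [2], and the temporal query 'A and B hold together, now or later' has none [3].

Jung, Ryzhikov, Wolter and Zakharyaschev [4] added description logic ontologies to the temporal setting. Their transfer theorems concern atemporal ontologies and path queries with no temporal operator under a quantifier. Depending on the operators, the queries must also be 'safe' or 'peerless'. They ask whether infinite, finitely presentable examples can overcome their negative results. We show that, for Horn ontologies such as those in ELHI and DL-Lite_H, these examples make all of the shape restrictions unnecessary. For queries with diamonds only, they also handle non-Horn and temporal ontologies.

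**Ontologies and queries.** Fix a finite signature σ of unary and binary predicates. *Formulas* have one free variable x and are given by

φ ::= ⊤ | A | ¬φ | φ ∧ φ | φ U φ | ∃y₁…yₙ (γ ∧ φ₁(y₁) ∧ … ∧ φₙ(yₙ)),

where n ≥ 0 and γ is a conjunction of binary atoms whose graph on x, y₁, …, yₙ is connected. Formulas of the last kind are *blocks*. An example is ∃S.φ, where the *role* S is a binary predicate or its inverse. We write ○φ = ⊥ U φ, ◇φ = ⊤ U φ, ◇ᵣφ = φ ∨ ◇φ and □φ = ¬◇¬φ. Temporal operators apply only to formulas with one free variable, which is the *monodicity* condition of [5].

An *ontology* O is a finite set of inclusions φ ⊑ ψ and role inclusions S ⊑ S′, required to hold at all times. Formulas and ontologies without temporal operators are *atemporal*. An atemporal O is *Horn* if every finite structure 𝒜 that maps homomorphically to a model of O has a *universal model*. This is a model I ⊇ 𝒜 of O to which every homomorphism from 𝒜 to a model of O extends. The chase provides such models for ELHI with ⊥ and for DL-Lite_H.

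For Φ ⊆ {○, ◇, ◇ᵣ, U₀, U}, the *queries* in Q^Φ are built from ⊤ and unary predicates using ∧, blocks and the operators in Φ. The left argument of U may also be ⊥, and U₀ is U restricted to atemporal left arguments. Thus Q^∅ consists of all connected CQs with one answer variable.

**Examples.** A *flow* is a linear order with a least element 0 in which every t has an immediate successor t+1. An *interpretation* M over a flow consists of σ-structures M_t whose domains grow with t. A *point* is a pair (e,t) with e in M_t. Blocks are evaluated in M_t. The formula φ U ψ holds at (e,t) if ψ holds at some (e,t′) with t′ > t and φ holds at e at all times strictly in between.

An *example* (D,a) consists of a flow and any set D of facts A(b,t), P(b,c,t), ⊤(b,t) containing ⊤(a,0). It *satisfies* q wrt O if q holds at (a,0) in every model of O over that flow that contains D. It is *finite* if D is finite and the flow is ℕ. It is *automatic* if its individuals and times can be coded by regular sets of words so that synchronous finite automata recognise the order and the facts. Automatic structures include (ℤ,+,<), are effectively closed under finite disjoint unions and first-order interpretations, and have decidable first-order theories [6].

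We write q ⊨_O q′ if every *finite* example satisfying q satisfies q′, and define equivalence accordingly. A match of a query over ℕ uses finitely many facts. So q ⊨_O q′ iff q implies q′ at all points of all models of O over ℕ, which we call *ℕ-models*. A query is *satisfiable* if it holds at some such point.

A query *fits* a pair E = (E⁺,E⁻) of finite sets of examples if all of E⁺ and none of E⁻ satisfy it. The pair *characterises* q wrt O within Q^Φ if q fits E and every query in Q^Φ that fits E is equivalent to q. A class of ontologies *admits characterisations within* Q^Φ if such an E exists for every σ, every O in the class, and every satisfiable q ∈ Q^Φ.

**Theorem 1.** *Let Φ ⊆ {○, ◇, ◇ᵣ, U₀, U}.*

*(i) The class of all ontologies admits characterisations within Q^Φ iff Φ ⊆ {◇, ◇ᵣ}.*

*(ii) The class of atemporal Horn ontologies admits characterisations within Q^Φ iff U ∉ Φ.*

*In the positive cases, one can compute from σ, O and q a characterisation with finite positive examples and automatic negative examples.*

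Without monodicity, the ontology-free case already fails. A *CQ with comparisons* is an existentially quantified conjunction of atoms A(y,t), P(y,z,t), t ≤ t′ and t < t′, with answer variable x and the time constant 0.

**Theorem 2.** *Wrt the empty ontology, some CQ with comparisons is not characterised within the CQs with comparisons by any finite set of examples, whatever their cardinalities and flows.*

The closest earlier work is by ten Cate, Fisman, Ohayon and Sestic [7], following [8]. They characterise propositional formulas built from ◇, ∧ and ∨ by transfinite words, and show that adding ○ to this language makes that impossible. They consider neither binary predicates nor ontologies.

In the atemporal case, ω-categorical structures avoiding given patterns are known from [9, 10], and finite templates for ALCHI from [11, 4]. We need automatic ones, and our construction was suggested by Hubička's coding of triangle-free graphs by words [12]. We also use the runs and quasimodels of [5], the description of subword closures by products of loops [13], and the idea of generalised stuttering [14].

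## 2. Non-temporal case

Fix O and q. Let Σ₀ consist of the unary predicates in σ and the subformulas of O and q. Let k ≥ 2 bound the number of variables x, y₁, …, yₙ in any block of Σ₀. Obtain Σ from Σ₀ by adding, with their subformulas, all blocks with at most k variables whose φᵢ are conjunctions of subsets of Σ₀. Up to renaming, reordering and repetition, Σ is finite.

A *type* is a subset of Σ that respects ⊤, ¬, ∧ and the inclusions φ ⊑ ψ of O. A *coloured structure* is a σ-structure satisfying the role inclusions in which each element b has a type col(b), with A(b) iff A ∈ col(b). Homomorphisms between coloured structures preserve colours.

A block *holds* at b if γ has a match sending x to b and each yᵢ to an element whose colour contains φᵢ. A *slice* is a coloured structure in which each block of Σ holds at b iff it belongs to col(b). A *Θ-slice* uses only colours from Θ. Since blocks are connected and equality-free, slices are closed under disjoint unions and under pulling back facts and colours along surjections.

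**Theorem 3.** *Suppose every type in Θ occurs in a Θ-slice. Then one can compute an automatic Θ-slice 𝔅 that contains all colours in Θ and has the following property.*

**(ext)** *If H is a finite substructure of a Θ-slice, and c ∈ H and b ∈ 𝔅 have the same colour, then some homomorphism H → 𝔅 sends c to b.*

*Proof.* **Step 1.** We construct an automatic coloured structure 𝔓 such that

- (a) every connected substructure of 𝔓 with at most k elements maps homomorphically to a Θ-slice;
- (b) every finite substructure of a Θ-slice maps homomorphically to 𝔓.

A *diagram* is a coloured structure on {1,…,k} that maps homomorphically to a Θ-slice. With colours as unary predicates, this condition is the satisfiability of a guarded-negation sentence, which is decidable [15].

A *skeleton* is a finite ordered tree whose leaves all have depth k and are labelled with diagrams. A *selection* is a skeleton in which exactly one child of each inner node is marked. A selection *passes* (λ,i) if λ is a leaf and the node at depth i on the branch to λ is marked.

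The elements of 𝔓 of colour τ are the selections u such that i has colour τ in the diagram of λ whenever u passes (λ,i). Let P(u,v) hold iff u and v have the same skeleton and P(i,j) holds in the diagram of λ whenever u passes (λ,i) and v passes (λ,j). The role inclusions are inherited from the diagrams.

Write a selection in preorder, with one letter per node giving its depth, its mark and, for a leaf, its diagram. An automaton can store the marks on the current branch, so 𝔓 is automatic.

For (a), list the substructure as u₁, …, u_k, with repetitions if needed. By connectedness, the uᵢ share a skeleton. Descend from the root, following the mark of uᵢ at step i. We reach a leaf λ such that each uᵢ passes (λ,i). Sending each element to one of its indices is a homomorphism to the diagram of λ.

For (b), given H, take the tree of words of length at most k over H. Label each leaf h₁…h_k with the pullback of H along i ↦ hᵢ. Let u_h mark the nodes ending in h. Then u_h passes (h₁…h_k, i) iff hᵢ = h, so h ↦ u_h is a homomorphism.

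**Step 2.** Start with one element of each colour in Θ. For every element b and every r ∈ 𝔓 of the same colour, attach a fresh copy of 𝔓 by identifying r with b. Repeat this for all new elements, and let 𝔅 be the result.

The elements of 𝔅 are the words τ(r₁,p₁)…(rₙ,pₙ) with rᵢ ≠ pᵢ, col(r₁) = τ and col(rᵢ₊₁) = col(pᵢ), each pair being written on two tracks. A fact between distinct elements relates b to b(r,p), or b(r,p) to b(r,p′). An automaton checks it by reading the common prefix and then testing the last pairs in 𝔓. Loops depend only on the colour. So 𝔅 is automatic.

Property (ext) follows from (b). It implies that every block in col(b) holds at b. It remains to prove the converse.

For a connected H ⊆ 𝔅 with at most k elements and c ∈ H, let δ(H,c) ∈ Σ be the block that lists the binary facts of H, has c as x, and requires ⋀(col(y) ∩ Σ₀) at every other y. We show δ(H,c) ∈ col(c) by induction on |H|.

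Let H = {c}. Each loop P(c,c) lies in a copy of 𝔓, so (a) puts the block P(x,x) in col(c). An element of this colour in a Θ-slice has all these loops, and so δ(H,c) ∈ col(c).

Otherwise, take a copy C containing c and another element of H adjacent to c. The copies are glued in a tree-like way at single elements. Hence H ∩ C is connected, and the rest of H consists of connected parts H_g, for g ∈ H ∩ C, each meeting C only in g and smaller than H. By (a), there is a homomorphism h from H ∩ C, with the facts of C, to a Θ-slice. By induction, δ(H_g,g) holds at h(g). Combining these matches, δ(H,c) holds at h(c), so it belongs to col(c).

Finally, let a block χ ∈ Σ hold at c, with image H. Take an element c′ of colour col(c) in a Θ-slice. Then δ(H,c) holds at c′, hence so does χ. Thus χ ∈ col(c). ∎

*The tree-shaped case.* If all blocks in O and q have the form ∃S.φ, we can take Σ = Σ₀ and a finite 𝔅, as in [11]. Its domain is Θ, and P(τ,τ′) holds iff some Θ-slice has a P-edge with these colours. This is a slice, and the colouring map witnesses (ext).

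## 3. Temporalisation

A *run* is a map ρ from a flow to types such that, for all φ U ψ ∈ Σ and all t, we have φ U ψ ∈ ρ(t) iff ψ ∈ ρ(t′) for some t′ > t with φ in all types strictly in between. Induction on formulas gives the following.

**(T)** Suppose the points of an interpretation are coloured so that each M_t is a slice and the colours of each object, from its birth on, form a run. Then the colour of each point is the set of Σ-formulas true there. In particular, M is a model of O.

From now on, Θ is the largest set of types each of which occurs in a Θ-slice and starts a run ℕ → Θ. It contains every type realised in an ℕ-model. It is computable by repeatedly deleting types that violate one of the two conditions. The first is decidable by [15], and the second is propositional LTL-satisfiability.

**Time lines.** Let 𝕃 be the flow of formal sums iΩ + j with i, j ∈ ℤ that are nonnegative in the lexicographic order. Its order type is ℕ + ℤ + ℤ + ⋯. For each s, subtracting s is an isomorphism from {t : t ≥ s} onto 𝕃.

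A *pattern* is an expression π = u₀⟨v₀⟩u₁⟨v₁⟩…u_m⟨v_m⟩, where the uᵢ and vᵢ are finite words of types and all vᵢ have the same length p > 0. For N ∈ {p, 2p, …} ∪ {Ω}, the word π[N] replaces each ⟨vᵢ⟩ with a *zone* in which vᵢ is repeated. The last zone extends forever, and the others have length N.

For finite N, this is a word over ℕ. For N = Ω, it is a word over 𝕃, in which the letter at offset iΩ + j of a zone ⟨v⟩ is letter number j mod p of v, counting from 0.

*Word queries* are built from sets Y ⊆ Θ, read as 'the current letter is in Y', using ∧, ◇, ◇ᵣ and the operators Y U (·). The *rank* of a word query, or of a query without unrestricted U, is the nesting depth of its next and until operators. Diamonds are not counted.

**Lemma 4.** *For every d, one can compute a finite set Π of patterns over Θ, with a common p, such that*

*(a) all π[N] with π ∈ Π, including π[Ω], are runs;*

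*(b) every run ρ: ℕ → Θ is* covered *by some π ∈ Π: each word query of rank at most d true at 0 in ρ is true at 0 in π[Ω]. In particular, the first letters agree.*

*For d = 0, we have |Π| ≤ (|Θ|+1)^|Θ|.*

*Proof.* Let d = 0 first. This case works for any set of types over any finite Σ closed under subformulas. Draw an edge τ → τ′ if, for all φ U ψ ∈ Σ,

φ U ψ ∈ τ iff ψ ∈ τ′ or both φ, φ U ψ ∈ τ′.

Call a strongly connected component *fair* if it contains a cycle and, whenever φ U ψ belongs to all its types, ψ belongs to one of them. For each τ on a cycle, choose v_τ such that v_τ τ is a walk from τ through the whole component of τ. By repetition, give all v_τ the same length p.

Each simple path τ₀…τ_m ending in a fair component contributes one pattern to Π. Replace τ_m with ⟨v_{τ_m}⟩, and each other τᵢ that lies on a cycle with ⟨v_{τᵢ}⟩τᵢ.

(a) In ρ = π[N], consecutive letters form edges and every nonzero time has a predecessor. Moreover, if a set Y of letters occurs after t, it has a first occurrence after t. Indeed, if Y occurs arbitrarily far to the left in a copy of ℤ, then it meets the word of the zone there, and so occurs arbitrarily far to the right in the preceding copy. Hence the occurrences after t have a minimum in the first copy containing any.

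Suppose φ U ψ ∈ ρ(t). By fairness, there is a first t′ > t with ψ ∈ ρ(t′) or φ U ψ ∉ ρ(t′). The edges from the predecessors give ψ ∈ ρ(t′) and φ in all types in between.

Conversely, let t′ witness φ U ψ at t. Let t″ ≤ t′ be the first time after t whose type contains ψ or φ U ψ. The edge condition gives φ U ψ ∈ ρ(t″−1). By minimality, t″−1 = t.

(b) A run ρ passes through finitely many components and stays in the last, which is fair. Take the initial segment up to its entry into that component and delete cycles. This leaves a simple path from ρ(0) through the same components. Let π be its pattern.

The part of ρ in a component with a cycle is a subsequence of a zone for that component, and any other component contributes a single letter. So a strictly increasing, letter-preserving map fixing 0 embeds ρ in π[Ω]. Such maps preserve word queries of rank 0.

Now let d be arbitrary. Let Λ be the set of diamond-free word queries of rank at most d, which is finite up to reordering and repetition of conjuncts. If δ is a conjunction of queries starting with a diamond, then over every flow

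Y U (λ ∧ δ) ≡ (Y U λ) ∧ ◇(λ ∧ δ).

For the direction from right to left, take the earlier of the two witnesses and note that δ stays true when moving back in time. By induction, every word query of rank at most d is equivalent to one built from Λ using only ∧, ◇ and ◇ᵣ.

Regard each Y as a Boolean combination of Σ-formulas, and add Λ with its subformulas to Σ. Every run in Θ lifts to a run of enlarged types. In any run of enlarged types, a member of Λ belongs to a type iff it is true there. It therefore suffices to apply the case d = 0 to the enlarged types that restrict to members of Θ, and to project the patterns back. ∎

**Negative examples.** The next theorem gives split-partners, in the sense of [4], consisting of automatic examples.

**Theorem 5.** *For every ontology O, query q and d ≥ 0, one can compute a finite set E⁻ of automatic examples, none satisfying q, such that every query r of rank at most d is satisfied by some member of E⁻ iff r ⊭_O q.*

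*Proof.* Take 𝔅 from Theorem 3 and Π from Lemma 4. For each N, define an interpretation M[N], over ℕ or 𝕃 as appropriate. Its objects are the triples (π,s,w), where π ∈ Π, s is a time, and w assigns to each τ ∈ Θ an element of 𝔅 of colour τ.

This object is born at s. At time t ≥ s, it has colour τ = π[N](t−s) and *position* w(τ). The facts at time t are pulled back from 𝔅 along the position map.

Every type in Θ starts a pattern, so the position map is onto at every time. By (T), M[N] is a model of O whose colours are the true types. The colour of an object of M[Ω] at a given time is definable in Presburger arithmetic. So M[Ω] is first-order interpretable in the disjoint union of (ℤ,+,<) and 𝔅, and is automatic.

Let D consist of all facts of M[Ω], and fix some w₀. Let E⁻ contain (D,(π,0,w₀)) for each π ∈ Π whose first type does not contain q. Since M[Ω] is a model of O and queries are monotone, these examples satisfy exactly the queries true at the respective points of M[Ω]. In particular, none satisfies q.

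(⇐) If r ⊭_O q, then r ∧ ¬q holds at a point of an ℕ-model M. So the following claim suffices.

*Claim. If r has rank at most d and holds at (e,t) in M, and π covers the run of e from t on, then r holds in M[Ω] at time s at every object (π,s,w).*

We use induction on the nesting of blocks. For each unary atom or block χ of r that is not inside a block, let Y_χ be the set of types of those points of M where χ holds. We show that χ holds at *every* point (o,s′) of M[Ω] with colour in Y_χ. For atoms this is clear.

For a block, take a match h at a point (e′,t′) of M of that type. By (ext), a homomorphism g from its image to 𝔅 sends e′ to the position of (o,s′). Send yᵢ to an object (πᵢ,s′,wᵢ), where πᵢ covers the run of h(yᵢ) from t′ on and wᵢ makes its position at s′ equal to g(h(yᵢ)). The atoms of γ hold by the definition of M[Ω], and the φᵢ hold by induction.

Replacing each χ by Y_χ turns r into a word query of rank at most d, where left arguments of U₀ become single sets by intersection. This word query is true on the run of e, hence on π[Ω]. The claim follows.

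(⇒) For finite N, let ν_N(iΩ+j) = iN+j. This map is additive. On any fixed finite subset of 𝕃 and for all large N, it preserves the order and satisfies π[N](ν_N t) = π[Ω](t). So, for large N, a point ((π,s,w),t) of M[Ω] has the same position as its *image* ((π,ν_N s,w),ν_N t) in M[N].

By induction, a query without unrestricted U that is true at a point is true at its image for all large N. Only l U r′ with a witness t′ needs an argument, since the other constructors involve finitely many points.

The truth of the atemporal l depends only on the position. So it suffices that each colour the object takes strictly between ν_N t and ν_N t′ also occurs strictly between t and t′. The first occurrence of this colour after ν_N t is within p steps of ν_N t, within p steps of the start of a zone, or outside all zones. It is therefore the image of one of finitely many times that do not depend on N. For large N, ν_N preserves order and colours on these times together with t and t′.

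Thus, if r holds in a member of E⁻, then r ∧ ¬q holds at a point of some ℕ-model M[N]. ∎

**Positive examples.** On the positive side, finite examples are enough.

**Lemma 6.** *For every ontology O and every q of rank 0, one can compute a finite set E⁺ of finite examples satisfying q such that q ⊨_O r for every r of rank 0 satisfied by all of them.*

*Proof.* Let m = |q| and K = (|Θ|+1)^m. Up to renaming, let E⁺ consist of all examples that have at most m+1 facts, have timestamps at most mK, and satisfy q without an ontology.

Suppose q holds at (a,0) in an ℕ-model M. Fix a match, using a set X of at most m objects and a set F ∋ 0 of at most m times. The *profile* of a time records, for each member of X, its type or that it is not yet born. There are at most K profiles.

Put f(0) = 0. If f(t) ≥ max F, put f(t+1) = f(t)+1. Otherwise, let t⁺ be the next member of F after f(t), and let f(t+1) be the last time up to t⁺ with the same profile as f(t)+1.

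Then f is strictly increasing and its range contains F. The times it selects after one member of F and up to the next have distinct profiles. So f reaches max F within mK steps.

Define M′ by assigning to its objects *states*, which are points of M. For e ∈ X, it has an object ê whose state at t is (e,f(t)). For each object e of M and each j ∈ ℕ, it has an object whose state at t is (e,t+j). An object exists as soon as its state does. Facts and colours at t are pulled back from the disjoint union of the M_{t′} with t′ ≥ t, onto which the state map is surjective.

The colours of ê form a run: consecutive ones are joined by an edge of the graph in Lemma 4, and from some time on they are a tail of the run of e. So M′ is a model of O by (T).

The match of q transfers to (â,0) along f⁻¹. Hence M′ contains a member of E⁺, and r holds at (â,0). The state map preserves facts and is strictly increasing along each object, so it preserves queries of rank 0. Thus r holds at (a,0) in M. ∎

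**Lemma 7.** *Let O be atemporal and Horn, let U ∉ Φ, and let q ∈ Q^Φ be satisfiable. One can compute a number d and a finite set E⁺ of finite examples satisfying q such that, for every r ∈ Q^Φ satisfied by all of them,*

*(a) r is equivalent to a query of rank at most d in all models of O over all flows;*

*(b) q ⊨_O r.*

*Proof.* Let X be the set of variables of q that are not quantified inside a left argument of U₀, renamed apart. A *schedule* S assigns a time in ℕ to each subquery occurrence outside these left arguments, as a match would. It gives q time 0, keeps the time through ∧ and blocks, and moves it at temporal operators as their semantics allows. We read ⊥ U r as ○r. The assigned times are *events*. The answer variable is born at 0, and each other member of X at the time of its block.

The structure 𝒜_t consists of the members of X born by t, the atoms scheduled at t, and the atoms of each left argument that has to hold at t. Let D_S be the finite example formed by the 𝒜_t, with variables outside X renamed apart for different t. Call S *consistent* if each 𝒜_t maps to a model of O. This is decidable by [15].

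Let J be a universal model of a single element without facts. For consistent S, choose a universal model I_t of 𝒜_t that depends only on 𝒜_t, using disjoint copies of J if 𝒜_t has no facts. Define an ℕ-model F_S whose structure at time t is the disjoint union of

- I_t, with its elements outside X born at t, and
- for each older object outside X, a copy of J rooted at it, with its other elements born at t.

Then F_S contains D_S. By universality and induction on time, every fact-preserving map from D_S to an ℕ-model extends to F_S. Every match of q yields such a map for some consistent S. Hence D_S satisfies exactly the queries true at the root (x,0) of F_S, and q ⊨_O r if r is true at the roots of all F_S.

Call a query *valid* if it holds at all points of all models of O over all flows. We use the following observation.

(†) Suppose o is born before t, and either o ∉ X or t is later than all events. Then exactly the valid queries hold at (o,t) in F_S.

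Indeed, the part of F_S reachable from (o,t) is made of copies of J. By universality, it maps to any model of O from any point (e,s), with time t+n going to s+n.

(a) Find a consistent schedule S₀ by enumeration. Let L be its last event, and put d = L+1. The *strict depth* of a query is the nesting depth of the *strict* operators ○, ◇ and U₀.

Suppose r holds at the root of F_{S₀}. Consider the (right) argument of the d-th strict operator on a branch of r. Any match evaluates it after L, at an object born earlier. By (†), it is valid and can be replaced with ⊤. This reduces the strict depth, and hence the rank, to at most d.

(b) Let E⁺ consist of the D_S for consistent S with at most d+1 times strictly between any two consecutive events. It is finite and contains D_{S₀}. So we may assume that r has strict depth at most d.

Suppose S has no event at j+1, …, j+g, where g ≥ d+2, but has a later event. Moving all later events back by one gives a consistent schedule S′. It suffices to show that the roots of F_S and F_{S′} agree on r.

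We claim that a query of strict depth c has the same truth value at corresponding elements of I_t and I_{t+1} whenever j < t and t+c < j+g. The proof is by induction on the query. Atoms, conjunctions and blocks are immediate. At elements outside X, temporal operators are handled by (†) and, for ◇ᵣ, the induction hypothesis.

Now consider a member of X. The query ◇ᵣφ has equal values at t and t+1 because φ does. For l U φ, which covers ○ and ◇, both l and φ have equal values at t+1 and t+2. Using these values, put G(z) = φ ∨ (l ∧ z). If z is the value of l U φ at t+2, its values at t+1 and t are G(z) and G(G(z)) = G(z). This proves the claim.

Truth at an element of I_t depends only on that element and the sequence I_t, I_{t+1}, …. So time j+1 in F_{S′} agrees with time j+2 in F_S. By the claim, it also agrees with time j+1 in F_S on queries of strict depth at most d. The values of these queries on I_t are determined by I_t and their values on X at t+1. The agreement therefore propagates back to time 0. ∎

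*Proof of the positive cases of Theorem 1.* For (i), take E⁺ from Lemma 6 and put d = 0. For (ii), take E⁺ and d from Lemma 7. In both cases, take E⁻ from Theorem 5. Then q fits (E⁺,E⁻). If r also fits, then q ⊨_O r, and r is equivalent in all models of O to a query of rank at most d. No member of E⁻ satisfies that query, so r ⊨_O q. ∎

## 4. Negative results

In this section, examples are arbitrary. Call queries qᵢ *conflicting* for q if qᵢ ⊭_O q for all i and, in all models of O over all flows, q implies each qᵢ and qᵢ ∧ qⱼ implies q whenever i ≠ j.

No positive example separates qᵢ from q, and a negative example separates at most one qᵢ. So a characterisation needs at least as many examples as there are conflicting queries.

**Theorem 8.** *There is no characterisation of*

*(i) the query A within Q^{○}, wrt {A ⊑ □(B₀ ∧ B₁), ◇(B₀ ∧ B₁) ⊑ A};*

*(ii) the query q = (A U B) ∧ ((A U B) U (A ∧ B)) within Q^{U}, wrt the empty ontology;*

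*(iii) the query A within Q^∅, wrt {A ⊑ B₀ ∧ B₁ ∧ ∃P.A, B₀ ∧ B₁ ⊑ A, ∃P.A ⊑ A}, if P is required to be functional.*

Since U₀ and U both express ○, parts (i) and (ii) complete the proof of Theorem 1. Part (iii) shows why functional roles are excluded.

*Proof.* For (i), the queries q₀ = ○B₁ and qₙ₊₁ = ○(B₀ ∧ qₙ) are conflicting. For (iii), so are q₀ = B₁ and qₙ₊₁ = B₀ ∧ ∃P.qₙ. In both cases, any two of them force B₀ and B₁ at the same point, whereas a single one does not.

For (ii), put

α₀ = β₀ = ○◇(A ∧ B), αₙ₊₁ = βₙ U A, βₙ₊₁ = αₙ U B.

Consider the example with B, A, B, … at times 1, …, n and A ∧ B at n+1. It satisfies q. Going backwards from the failure of α₀ at time n shows that it does not satisfy αₙ. So q ∧ αₙ is not equivalent to q. It suffices to show that any example satisfying q falsifies at most one αₙ with n ≥ 1.

Without an ontology, these queries are evaluated directly on the time line of the distinguished individual. If A ∧ B holds at two times 0 < m < m′, then by induction all αₙ and βₙ hold at all times before m.

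So suppose m is the only positive time carrying A ∧ B. For each t < m, the query A U B holds at t, so t+1 carries A or B. Let c(t) be the supremum of the lengths of increasing sequences strictly between t and m that carry A and B alternately, starting with either.

We claim, for n ≥ 1 and t < m, that if αₙ fails at t, then t+1 < m, the time t+1 carries B, and c(t) = n. The same holds for βₙ with A and B exchanged.

Suppose αₙ fails at t. Then t+1 does not carry A, which gives the first two statements. Moreover, for every t′ ∈ (t,m] carrying A, the query βₙ₋₁ fails at some s ∈ (t,t′). If n = 1, this forces s+1 = m. So no time in (t,m) carries A, and c(t) = 1.

If n > 1, then by induction s+1 carries A and c(s) = n−1. Taking t′ = m gives c(t) ≥ n. If c(t) > n, take an alternating sequence of length n+1 starting at t+1, and let t′ be its second member. The corresponding s has c(s) ≥ n, a contradiction.

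Thus αₙ can fail at 0 only for n = c(0). ∎

*Proof of Theorem 2.* Write T(t₁,…,t₄) for ∃y (P(x,y,0) ∧ T₁(y,t₁) ∧ … ∧ T₄(y,t₄)). Define R(t₁,t₂,t₃) in the same way from other unary predicates. Using one individual per tuple, any finite relations T and R on ℕ can be realised in a finite example. Put

β(u,v,g,h,e,w) = T(u,v,e,w) ∧ R(g,h,e) ∧ u ≤ g ∧ h < v ∧ u ≤ w ∧ e ≤ w.

Let q be β ∧ u < v ∧ 0 < w, with all time variables existentially quantified. The idea is that, where q is false, a copy of q lacking one inequality forces that inequality to fail.

For n ≥ 1, let qₙ be the following conjunction, again with all time variables existentially quantified. Primed variables are fresh in each conjunct.

1. β(u₀,v′,g′,h′,e,w′) ∧ u₀ < v′.
2. β(uᵢ,vᵢ,g′,h′,e′,w′) ∧ 0 < w′ ∧ uᵢ ≤ vᵢ, for 1 ≤ i ≤ n.
3. T(uᵢ,vᵢ₊₁,e,w) ∧ uᵢ < vᵢ₊₁ ∧ uᵢ ≤ w ∧ 0 < w, for 0 ≤ i < n.
4. R(gᵢ,hᵢ,e) ∧ uᵢ ≤ gᵢ ∧ hᵢ ≤ v_{min(i+1,n)}, for 0 ≤ i ≤ n.

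We show that the qₙ are conflicting. Erasing the indices and primes of the variables shows that q implies qₙ.

To see that qₙ does not imply q, take uᵢ = vᵢ = gᵢ = i, hᵢ = min(i+1,n), e = 0 and w = n+1. In (1), take w′ = 0, g′ = h′ = n+1 and v′ = n+2. In (2), take g′ = i, h′ = 0, e′ = 1 and w′ = n+1.

In the resulting example, the T-tuples from (1) and (2) violate 0 < w and u < v, respectively. The others are (i,i+1,0,n+1) with i < n. No R-tuple (g,h,0) has i ≤ g and h < i+1, so q is false.

Finally, suppose qₙ and q_m hold, with n < m, and q is false. In the match of qₙ, conjunct (1) forces w′ = 0, and so u₀ = e = 0. Conjunct (2) forces uᵢ = vᵢ. Thus the uᵢ take values 0 = s₀ < … < sₙ. Likewise, the match of q_m has e = 0 and values 0 = t₀ < … < t_m.

Combine the i-th T-tuple from (3) in one match with the i-th R-tuple from (4) in the other. As q is false,

- sᵢ ≤ tᵢ implies sᵢ₊₁ ≤ tᵢ₊₁, for i < n;
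- tᵢ ≤ sᵢ implies tᵢ₊₁ ≤ s_{min(i+1,n)}, for i ≤ n.

Hence sᵢ = tᵢ for all i ≤ n. Then tₙ₊₁ ≤ sₙ = tₙ, a contradiction. ∎

Conflicting queries also show how many examples temporal ontologies require.

**Theorem 9.** *Let ◇ ∈ Φ ⊆ {◇, ◇ᵣ}, and let all blocks in O and q ∈ Q^Φ have the form ∃S.φ. Then q has a characterisation whose number of examples is at most doubly exponential in |O| + |q| + |σ|. Conversely, there are block-free ontologies Oₙ of size polynomial in n wrt which the query A needs at least 2^(2ⁿ−1) examples.*

*Proof.* In the tree-shaped case, Σ = Σ₀, so |Θ| is at most exponential. The upper bound follows from the bounds in Lemmas 4 and 6.

For the lower bound, let ℓ = 2ⁿ−1. Let κₙ say that an n-bit counter starts at 0 and is incremented modulo 2ⁿ at each step, that B₀ and B₁ never hold together in the future, and that neither holds after a time when the counter shows ℓ. Let

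Oₙ = {A ⊑ C ∧ □(B₀ ∧ B₁), C ⊑ A ∨ κₙ}.

For z ∈ {0,1}^ℓ, put q_z = C ∧ ◇(B_{z₁} ∧ ◇(B_{z₂} ∧ … ◇B_{z_ℓ})). Then A implies q_z, and q_z is satisfiable together with ¬A. Where A is false, q_z forces the next ℓ times to spell z. So the q_z are conflicting. ∎

## 5. Learning

A *membership query* asks whether a given example satisfies the target query wrt O. We allow the example to be finite or given by automata. The learner knows σ and O, but no bound on the size or temporal depth of the target.

**Theorem 10.** *In the positive cases of Theorem 1, satisfiable queries in Q^Φ are exactly learnable with membership queries on finite and automatic examples.*

*Proof.* Satisfiability of q is decidable: it holds iff q belongs to a type in Θ, as the models M[N] show. The learner enumerates the satisfiable queries. For each, it computes a characterisation and asks about all its examples. It outputs the first query whose labels are all confirmed. This query is equivalent to the target, and the search stops at the target at the latest. ∎

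There is also a consequence that concerns only finite data. Against larger competitors, one may need larger examples, but not more of them.

**Theorem 11.** *In the positive cases of Theorem 1, for every O and satisfiable q there is a number c such that, for every n, at most c finite examples separate q from all inequivalent queries in Q^Φ of size at most n.*

*Proof.* Take the characterisation constructed in Section 3 and keep E⁺. For each member of E⁻, let r be the conjunction of all queries in Q^Φ of size at most n that are satisfied by it and by all of E⁺. Then r is equivalent in all models of O to a query of rank at most d. By Theorem 5, r ⊭_O q. So we can replace this member with a finite example that satisfies r but not q. ∎

## 6. Outlook

Our positive results give no polynomial bounds, and so do not subsume the polynomial results of [4]. It would be useful to know which classes have small characterisations by automatic examples.

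Theorem 1 also leaves open the case of non-Horn atemporal ontologies with ○ or U₀ in the queries. Theorem 5 supplies negative examples there for every fixed rank, but we have no analogue of Lemma 7. Past-time operators, constant domains for temporal ontologies, and the limited functionality of DL-Lite_F remain to be investigated.
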